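\documentclass{amsproc}
\usepackage{amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs in phase retrieval and norm retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C15}
\keywords{Phase retrieval, norm retrieval, frames, invertible operators}

\begin{abstract}
Bahmanpour, Cahill, Casazza, Jasper and Woodland proved that a family of
vectors yields phase retrieval exactly when all of its images under
invertible operators yield norm retrieval. We give a simpler proof, valid
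over both the real and the complex numbers. It rests on one observation: if
two signals are linearly independent, an invertible operator can double one
of them and fix the other. We also give a short proof of their classification
of norm retrieval by subspaces whose dimensions add up to that of the space,
and we show that both directions of the first theorem fail for subspaces.
\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one knows only the magnitudes of some linear measurements
of a signal, and one wants the signal up to a unimodular factor. The frame
theoretic study of this problem began in \cite{BCE} and was extended to
projections in \cite{CCPW}. In \cite{BCCJW}, Bahmanpour, Cahill, Casazza,
Jasper and Woodland introduced \emph{norm retrieval}, where only the length of
the signal is wanted. Their main theorem \cite[Theorem 4.8]{BCCJW} says that,
for vectors, the weaker property becomes the stronger one once it is required
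of every image of the family under an invertible operator. Their proof expands
one signal in an orthonormal basis adapted to the other, rescales the
coordinates, and compares two sums of squares. The only later proof we know
of, given for families of operators in
\cite[Lemma 2.1 and Theorem 2.2]{RS}, carries out the same computation.

In this note we remove the computation. We choose an operator having both
signals as eigenvectors, and then all we need to know about the norm is that
it is homogeneous and vanishes only at zero. Next we treat the result with the
longest proof in \cite{BCCJW}, their Theorem 5.5, which concerns subspaces
whose dimensions add up to the dimension of the space. In the real case,
shorter proofs were derived from classifications of norm retrieval in
\cite{CGJT} (for vectors) and in \cite{TH} (for subspaces). We prove the real
and complex cases together in one paragraph. Both proofs start from the
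definitions and use only elementary linear algebra. We finish with two
examples showing that the main theorem does not extend to subspaces.

\section{Preliminaries}

We write $\mathcal{H}_N$ for a real or complex Hilbert space of dimension $N$
and $I$ for its identity operator. The \textbf{measurements} of
$x\in\mathcal{H}_N$ by vectors $\{\varphi_i\}_{i=1}^M$ are the numbers
$|\ip{x}{\varphi_i}|$, $i=1,\dots,M$. Its measurements by subspaces
$\{W_i\}_{i=1}^M$ are the numbers $\norm{P_ix}$, where $P_i$ always denotes
the orthogonal projection onto $W_i$.

\begin{definition}
A family of vectors or subspaces yields \textbf{phase retrieval} if any two
signals $x,y$ with the same measurements satisfy $x=cy$ for a scalar $c$ of
modulus one. It yields \textbf{norm retrieval} if any two such signals satisfy
$\norm{x}=\norm{y}$.
\end{definition}

\section{Invertible operators, norm retrieval and phase retrieval}

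We begin with the main theorem. The equivalence of its first two conditions
goes back to \cite{BCE}.

\begin{theorem}[{\cite[Theorem 4.8]{BCCJW}}]\label{main}
For vectors $\{\varphi_i\}_{i=1}^M$ in $\mathcal{H}_N$, these conditions are
equivalent:
\begin{enumerate}
\item The family $\{\varphi_i\}_{i=1}^M$ yields phase retrieval.
\item For each invertible $T$, the family $\{T\varphi_i\}_{i=1}^M$ yields
phase retrieval.
\item For each invertible $T$, the family $\{T\varphi_i\}_{i=1}^M$ yields
norm retrieval.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x\sim y$ if $x$ and $y$ have the same measurements by
$\{\varphi_i\}_{i=1}^M$. As $T$ runs over the invertible operators, so does
$S=(T^*)^{-1}$. Since $\ip{Sx}{T\varphi_i}=\ip{x}{\varphi_i}$, the pairs with
the same measurements by $\{T\varphi_i\}_{i=1}^M$ are exactly the pairs
$Sx,Sy$ with $x\sim y$.

$(1)\Rightarrow(2)\Rightarrow(3)$ For $|c|=1$, the equation $x=cy$ gives
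$Sx=cSy$, and this in turn gives $\norm{Sx}=\norm{Sy}$.

$(3)\Rightarrow(1)$ Let $x\sim y$. Then $\norm{Sx}=\norm{Sy}$ for every
invertible $S$, and in particular $\norm{x}=\norm{y}$. If $x$ and $y$ were
linearly independent, some invertible $S$ would satisfy
\[
Sx=2x,\qquad Sy=y.
\]
This would give $2\norm{x}=\norm{y}=\norm{x}$, although $x\neq0$. So $x$ and
$y$ are linearly dependent and have equal norms, which means that $x=cy$ with
$|c|=1$.
\end{proof}

\begin{remark}
The change of variables, and the idea of comparing the identity with one other
operator, are taken from \cite{BCCJW}. The simplification lies in the choice
of that operator. In \cite{BCCJW} and \cite{RS} it fixes $x$ and halves
$x^\perp$. Its effect on $\norm{y}$ must then be computed from an orthogonal
expansion of $y$, and the resulting equation solved for the coefficients. By
giving up orthogonality we can prescribe $Sy$, and these steps disappear.
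\end{remark}

The last part of the proof uses neither the inner product nor the form of the
measurements. To record this, let $m$ be any map from a real or complex normed
space $E$ to a set. Regard $m(x)$ as the measurements of $x$, and define phase
retrieval and norm retrieval for $m$ as before.

\begin{proposition}\label{normed}
The following conditions on $m$ are equivalent, where $S$ ranges over the
bounded operators on $E$ with bounded inverse:
\begin{enumerate}
\item $m$ yields phase retrieval.
\item Every $m\circ S^{-1}$ yields phase retrieval.
\item Every $m\circ S^{-1}$ yields norm retrieval.
\end{enumerate}
\end{proposition}

\begin{proof}
The pairs on which $m\circ S^{-1}$ agrees are the pairs $Sx,Sy$ with
$m(x)=m(y)$. So the proof of Theorem \ref{main} applies once we exhibit the
doubling operator. Given independent $x,y$, the Hahn--Banach theorem supplies
a bounded linear functional $f$ with $f(x)=1$ and $f(y)=0$. Then $Sz=z+f(z)x$
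doubles $x$, fixes $y$, and has the bounded inverse
$z\mapsto z-\frac12f(z)x$.
\end{proof}

When $E$ is a Hilbert space and $m(x)=(\norm{\Lambda_ix})_i$ for bounded
operators $\Lambda_i$, Proposition \ref{normed} is \cite[Theorem 2.2]{RS}.

\section{Norm retrieval and orthogonal decompositions}

We now turn to subspaces whose dimensions add up to $N$. The original proof of
the next theorem passes through two claims, a subclaim and a case distinction
in order to build a pair of signals with equal measurements. We will see that
a suitable pair can be written down at once.

\begin{theorem}[{\cite[Theorem 5.5]{BCCJW}}]\label{decomp}
For subspaces $\{W_i\}_{i=1}^M$ of $\mathcal{H}_N$ with
$\sum_{i=1}^M\dim W_i=N$, these conditions are equivalent:
\begin{enumerate}
\item The family $\{W_i\}_{i=1}^M$ yields norm retrieval.
\item $P_1+\dots+P_M=I$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$ We have
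$\norm{x}^2=\sum_i\ip{P_ix}{x}=\sum_i\norm{P_ix}^2$ for every $x$.

$(1)\Rightarrow(2)$ Fix $j$ and let $U=\bigl(\sum_{i\neq j}W_i\bigr)^\perp$,
so that
\[
\dim U\geq N-\sum_{i\neq j}\dim W_i=\dim W_j.
\]
Given $u\in U$, put $v=(I-P_j)u$. Since $P_jv=0$, and $P_iu=0$ for $i\neq j$,
the signals $u+v$ and $u-v$ have the same measurements. Hence
\[
0=\norm{u+v}^2-\norm{u-v}^2=4\operatorname{Re}\ip{u}{v}=4\norm{v}^2,
\]
and so $u\in W_j$. Thus $U\subseteq W_j$, and comparing dimensions gives
$U=W_j$. As $j$ was arbitrary, the subspaces are pairwise orthogonal. Their
dimensions add up to $N$, so their projections add up to $I$.
\end{proof}

Taking the $W_i$ to be lines, we recover \cite[Proposition 5.4]{BCCJW}: the
only families of $N$ unit vectors which yield norm retrieval in
$\mathcal{H}_N$ are the orthonormal bases.

\begin{remark}
Comparing $u+v$ with $u-v$ is a standard device. It underlies the complement
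property of \cite{BCE} and the criteria for norm retrieval in \cite{HF},
\cite[Theorem 5.2]{CGJT} and \cite{CC}. In the real case those criteria
contain the inclusion $U\subseteq W_j$; see also
\cite[Proposition 5.4]{CGJT} for complex scalars and \cite[Theorem 2.3]{RS}
for operators.

The closest earlier proofs are \cite[Corollary 5.5]{CGJT}, which uses the same
$u$ and $v$ for $N$ vectors in $\mathbb{R}^N$, and \cite[Theorem 3.10]{TH},
which covers subspaces of $\mathbb{R}^N$. The latter chooses orthonormal bases
of the $W_i$, shows that their union is a basis yielding norm retrieval, and
applies the vector case, itself deduced from the criterion of \cite{HF}. Our
contribution here is to apply the device to the subspaces themselves, so that
no bases, no reduction to vectors and no classification are needed.
\end{remark}

\section{Invertible operators and subspaces}

In \cite[Problem 4.9]{BCCJW} it is asked whether Theorem \ref{main} has a
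version for subspaces. If an operator acts on the signal, so that the
measurements are $\norm{P_iT^*x}$, the answer is yes, by
\cite[Theorem 2.2]{RS} or Proposition \ref{normed}. The other natural reading
replaces $\{T\varphi_i\}_{i=1}^M$ by $\{TW_i\}_{i=1}^M$. In that reading,
\cite[Example 3.18]{CCJW} shows that (1) does not imply (2). We add that
neither of (1) and (3) implies the other.

Both examples are in $\mathbb{R}^3$, with standard basis $e_1,e_2,e_3$. For
signals $x,y$ put
\[
X=xx^*-yy^*,\qquad \tau=\Tr X=\norm{x}^2-\norm{y}^2.
\]
The line spanned by $w$ gives $x$ and $y$ the same measurement exactly when
$\ip{Xw}{w}=0$. The plane $n^\perp$ does so exactly when
$\ip{(\tau I-X)n}{n}=0$.

\begin{example}
\emph{Condition (1) does not imply (3).} Let $W_1,\dots,W_5$ be the lines
spanned by $e_1$, $e_2$, $e_3$, $e_1+e_3$, $e_2+e_3$, and let $W_6=n^\perp$
with $n=e_1+e_2+e_3$. If $x$ and $y$ have the same measurements, the lines
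give $X_{11}=X_{22}=X_{33}=X_{13}=X_{23}=0$. Then $\tau=0$, and the plane
gives $X_{12}=0$. So $X=0$ and $x=\pm y$, and the family yields phase
retrieval.

Define an invertible $S$ by $Se_1=e_1+e_3$, $Se_2=e_2+e_3$ and $Sn=e_3$. Put
$T=(S^*)^{-1}$, $u=Se_1$ and $v=Se_2$. Each of the five lines is orthogonal to
$e_1$ or to $e_2$, so its image under $T$ is orthogonal to $u$ or to $v$. Also
$TW_6=e_3^\perp$, and the projections of $u\pm v$ onto this plane are
$e_1\pm e_2$. Therefore $u+v$ and $u-v$ have the same measurements by
$\{TW_i\}_{i=1}^6$. Their norms are $\sqrt6$ and $\sqrt2$, so this family
fails norm retrieval.
\end{example}

\begin{example}
\emph{Condition (3) does not imply (1).} Let $a,b$ be linearly independent
unit vectors. Take five distinct planes: $\lspan\{a,b\}$, two more containing
$a$, and two more containing $b$. We claim that every family of this kind
yields norm retrieval. Invertible operators carry such families to families of
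the same kind, so (3) will follow.

Suppose $x$ and $y$ have the same measurements. The quadratic form
$q(n)=\ip{(\tau I-X)n}{n}$ vanishes on three distinct lines of the plane
$a^\perp$, hence on all of $a^\perp$. Likewise it vanishes on $b^\perp$. Thus
$q(n)=2t\ip{n}{a}\ip{n}{b}$ for some real $t$, that is,
\[
\tau I-X=t(ab^*+ba^*).
\]
Taking traces gives $\tau=t\ip{a}{b}$. It follows that $a+b$, $a-b$ and
$a\times b$ form a basis of eigenvectors of $X$, with eigenvalues $-t$, $t$
and $\tau$. Since $X$ has rank at most two, $t=0$ or $\tau=0$. In either case
$\tau=0$, which proves the claim.

Now choose $a=e_1$ and $b=e_2$. Every $P_i$ fixes $a$ or $b$, so
$\ip{P_ia}{P_ib}=\ip{a}{b}=0$. Hence $a+b$ and $a-b$ have the same
measurements, and the family fails phase retrieval.
\end{example}

\end{document}
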